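# Timely Updates over an Erasure Channel of Unknown Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends $k$-symbol status updates over a memoryless erasure channel without feedback. It knows only that the reception probability $p$ lies in $[p_0,p_1]$. A source that knows $p$ attains an average age of information (AoI) of about $3k/(2p)$. We ask by what factor $\rho$, in the worst case over $p$, this age must be exceeded. We let $k\to\infty$ with the interval fixed, and we allow all causal codes, including nonlinear codes that mix updates and use shared randomness. The factor depends only on $r=p_1/p_0$ and is determined by a preemptive scheduling problem. It equals $\frac23+\frac{4r^2}{3(1+r)^2}$ when $r$ is at most the golden ratio, and this formula fails just above that point. As $r\to\infty$, it is $\frac{\ln r}{6\ln^2 2}+O(\ln\ln r)$. Fixed redundancy tuned to the worst channel gives $(2+r)/3$.

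## I. Introduction

Yates, Najm, Soljanin and Zhong [1] compared two ways to send $k$-symbol updates over a channel that erases each symbol with probability $\delta=1-p$. Infinite incremental redundancy (IIR) uses feedback, and fixed redundancy (FR) does not. Both achieve an average age of $3k/(2p)+o(k)$. Those authors point out that FR must be tuned to $\delta$, and conclude that in practice it too needs feedback. This paper asks how much age is lost if that feedback never comes. Equivalently, we ask how well one broadcast stream can serve monitors with different erasure rates.

In our model, an update $W_s$ with timestamp $s$ is available at each integer time $s\ge0$. The updates are independent and uniform on $\mathbb F_q^k$, for any prime power $q$. The symbol sent in slot $(s,s+1]$ is an arbitrary function of $W_0,\dots,W_s$ and of a random seed shared with the monitor. Symbols are received independently with probability $p$. The source knows only that $p\in[p_0,p_1]$, where $0<p_0\le p_1\le1$.

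At each integer time $t$, the monitor estimates $W_0,\dots,W_{t-1}$ from the seed and its observations. An update counts as delivered once it has been estimated correctly. This generous convention strengthens our lower bounds; our constructions rely only on estimates that are certain. Let $u(t)$ be the latest timestamp delivered by time $t$, or $0$ if there is none. The AoI is

$$\Delta(p)=\limsup_{N\to\infty}\frac1N\int_0^N \mathrm E[t-u(t)]\,dt .$$

Taking the IIR age as the benchmark, we study

$$\rho=\lim_{k\to\infty}\ \inf_{\text{codes}}\ \sup_{p_0\le p\le p_1}\frac{\Delta(p)}{3k/(2p)} . \tag{1}$$

Put $r=p_1/p_0$. By the analysis in [1], FR tuned to $p_0$ has age $k/p+k/(2p_0)+o(k)$, so its worst-case ratio is $(2+r)/3$.

Section II shows that the limit (1) is a function $\rho(r)$ and that coding across updates does not lower it. Section III finds $\rho(r)$ exactly for $r\le\varphi=(1+\sqrt5)/2$. Section IV finds its growth rate for large $r$, with the sharp constant. Section V gives numerical values, and Section VI discusses earlier work. The four lemmas are proved in the Appendix.

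## II. From Codes to Schedules

### A. Frames

We measure time in units of $k'=k/p_1$ slots. A monitor with reception probability $p$ then needs about $x=p_1/p$ time units to collect $k$ symbols. We call $x\in[1,r]$ its *threshold*.

A *frame* of length $T$ has finitely many updates, with distinct generation times $s_j\in[0,T)$. It divides $[0,T]$ into finitely many intervals, each of which is idle or serves one update already generated. Let $w_j(t)$ be the service received by update $j$ up to time $t$, and call $n_j=w_j(T)$ its *size*. We require some update to have size at least $r$. A *packet* is an update served in one piece from the moment it is generated.

The frame is repeated periodically with fresh updates. If $n_j\ge x$, update $j$ is delivered at threshold $x$ at the first time $d_j(x)$ when $w_j=x$. Let $a(x)$ be the resulting time-average age, which is nondecreasing in $x$. Define

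$$\Gamma(r)=\inf_{\text{frames}}\ \sup_{1\le x\le r}\frac{a(x)}{x}.$$

Let $D_j(x)=s_j-s_i$, where $i$ is the last update before $j$ with $n_i\ge x$. If deliveries occur in order of generation, cutting the area under the age curve into trapezoids gives

$$T\,[a(x)-x]=\sum_{j:\,n_j\ge x}\Big[\tfrac12D_j(x)^2+D_j(x)\big(d_j(x)-s_j-x\big)\Big]. \tag{2}$$

In any frame, replacing $d_j(x)$ by $s_j+x$ can only reduce the age. Hence every frame satisfies

$$a(x)\ge x+\frac1{2T}\sum_{j:\,n_j\ge x}D_j(x)^2 . \tag{3}$$

An *$\epsilon$-grid* is a finite subset of $[1,r]$ that contains $1$ and $r$ and whose consecutive ratios are at most $1+\epsilon$. Time sharing lets us work with random frames.

**Lemma 1.** *If a random frame has $\mathrm E[a(x)]\le Cx$ on an $\epsilon$-grid, then $\Gamma(r)\le(1+\epsilon)C$. If the bound holds on all of $[1,r]$, then $\Gamma(r)\le C$.*

The rest of this section proves the following.

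**Theorem 1.** *The limit (1) exists and equals $\rho(r)=\frac23\Gamma(r)$.*

### B. Achievability

Stretch a frame by $(1+\epsilon)k'$ and round its breakpoints up to integers. In each slot that serves update $j$, send a uniformly random linear combination of that update's symbols, with coefficients taken from the seed.

By the stretched time $d_j(x)$, at least $(1+\epsilon)k/p-O(1)$ combinations of update $j$ have been sent. By Chebyshev's inequality, at least $(1+\epsilon/2)k$ of them are received, except with probability $O(1/k)$. These have rank $k$, except with probability at most $q^{-\epsilon k/2}$. Thus all deliveries due in a period are on time with probability $1-O(1/k)$, uniformly in $p$.

Periods succeed independently, and each successful period delivers an update. Failures therefore add only $O(k)\cdot O(1/k)$ to the expected age, so

$$\Delta(p)\le(1+\epsilon)k'a(p_1/p)+O(1).$$

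The upper limit in (1) is thus at most $\frac23\Gamma(r)$.

### C. Converse

We need a version of the priority encoding inequality [2] that applies even to unlikely decoding events.

**Lemma 2.** *Fix $p_0,\epsilon,B>0$. The following holds for all sufficiently large $k$. Let $X\in\mathbb F_q^n$, with $1\le n\le Bk$, be a function of finitely many independent uniform updates, among which $V_1,\dots,V_m$ are distinct. Decoder $j$ observes $X$ through an erasure channel with reception probability $\pi_j\ge p_0$ and estimates $V_j$. If $\sum_j k/\pi_j>(1+\epsilon)n$, then all the estimates are correct with probability less than $e^{-\sqrt k}$.*

Suppose that, for arbitrarily large $k$, some code has $\Delta(p_1/x)\le Cxk'$ for all $x\in[1,r]$. Fix $\epsilon\in(0,1)$, an $\epsilon$-grid and a positive integer $B$. Attach one monitor to each grid point, with independent erasures.

Consider a window of $Bk$ slots, and measure time from its start. Let $v_j(t)$ be the largest threshold of a monitor to which the update with timestamp $j$ has been delivered by time $t$, or $0$ if there is none. Call the window *regular* if

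$$k'\sum_{s\le j<t}v_j(t)\le(1+\epsilon)(t-s)\qquad\text{for all integers }0\le s<t\le Bk. \tag{4}$$

Each nonzero term $k'v_j(t)$ is at least $k$. A violation of (4) is therefore witnessed by at most $2B+1$ updates. There are only polynomially many, in $k$, choices of $s$, $t$, these updates, their monitors and their delivery times.

For each choice, condition on the seed and on all updates and erasures before time $s$. Lemma 2 then applies to the symbols sent in $(s,t]$. By the union bound, the window is regular with probability $1-o(1)$, uniformly over codes and window positions.

In a regular window, map time $t$ to $(1+\epsilon)t/k'$. Regard an increase of $v_j$ at time $t$ as a job of that size, released at the image of $j$ and due at the image of $t$. We use Horn's theorem [3]: preemptive earliest-deadline-first service meets all deadlines if, for every interval, the jobs both released and due in it have total size at most its length. This condition is exactly (4).

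We obtain a schedule of length $T_0=(1+\epsilon)Bp_1$. On the new time scale, each grid monitor receives every update of the window no later than it did under the code. For an irregular window, we take the idle schedule.

Let $A(x)$ be the area under the age curve of this schedule, with the age started at zero. Choose the window uniformly among the first $N$ disjoint windows. For $N$ large enough, depending on the code,

$$\mathrm E[A(x)]\le(1+\epsilon)CxT_0+o(1)\qquad(k\to\infty)$$

at each grid point.

Now prepend a packet of size $r$ to make a frame. In the original schedule, both the time before the first delivery and the final age are at most $\sqrt{2A(x)}$. One period of the frame thus has area at most

$$A(x)+2r\sqrt{2A(x)}+2r^2 .$$

By Jensen's inequality, this random frame has $\mathrm E[a(x)]\le(1+\epsilon)Cx+O(B^{-1/2})+o(1)$ on the grid. Apply Lemma 1, and let $k\to\infty$, $B\to\infty$ and $\epsilon\to0$, in that order. This gives $\Gamma(r)\le C$ and proves Theorem 1. ∎

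## III. AoI Under Small Uncertainty

**Theorem 2.** *For $1\le r\le\varphi$,*

$$\rho(r)=\frac23+\frac{4r^2}{3(1+r)^2}. \tag{5}$$

*For $\varphi<r\le1.9$, $\rho(r)$ is strictly less than the right side of (5).*

### A. Variable Redundancy

Call $T[a(x)-x-r/2]$ the *excess area* of a frame. The FR frame, a single packet of size $r$, has excess area zero.

For $1\le n\le r$, let the frame $P_n$ consist of a packet of size $r$ followed by a packet of size $n$. By (2), its excess area is $rn\,\psi_n(x)$, where

$$\psi_n(x)=\mathbf 1\{x>n\}-\frac{r-n}{2r}.$$

We say that a frame of length $T$ is used with *intensity* $\alpha$ if it is chosen with probability $\alpha T$. It then contributes $\alpha$ times its excess area to $\mathrm E[a(x)]-x-r/2$.

Put $\gamma_r=2r^2/(1+r)^2$. Use $P_n$ with intensity $\gamma_r\,dn/(rn)$ for $n\in[1,r]$. The total probability of these frames is $\gamma_r(\ln r+1-1/r)$, which increases with $r$ and is below $0.96$ at $r=1.9$. Give the remaining probability to the FR frame. Then

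$$\mathrm E[a(x)]=x+\frac r2+\gamma_r\Big(x-1-\frac{(r-1)^2}{4r}\Big)=(1+\gamma_r)x. \tag{6}$$

By Lemma 1, $\Gamma(r)\le1+\gamma_r$ for $r\le1.9$.

### B. A Matching Lower Bound

This strategy never interrupts an update. The next lemma covers all frames, including those that interleave updates.

**Lemma 3.** *If $1\le r\le\varphi$, every frame satisfies*

$$(r+1)\,[a(1)-1]+\int_1^r[a(x)-x]\,dx\ \ge\ r^2 .$$

If $a(x)\le(1+\gamma)x$ on $[1,r]$, the left side is at most $\gamma(1+r)^2/2$. Hence $\gamma\ge\gamma_r$, and (5) follows from Theorem 1.

### C. Beyond the Golden Ratio

Let $\varphi<r\le1.9$, let $b>0$ be small, and put $n=1+b$. Consider the following frame of length $2r+n$, in which each update is generated when its service begins:

1. Send a packet of size $r$.
2. Serve a second update for time $r-b$.
3. Send a packet of size $n$.
4. Resume the second update for time $b$.

Put $\beta=b(r-n-b)$. By (2), the excess area is $-n(r-n)/2-\beta$ for $x\le n$. It rises by $rn+\beta$ when $x$ passes $n$, and by a further $rn$ when $x$ passes $r-b$. It can therefore be written as

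$$(rn+\beta)\,\psi_n(x)+rn\,\psi_{r-b}(x)-\frac b{2r}\big[(r-n-b)(r+n)-rn\big]. \tag{7}$$

As $b\to0$, the bracket tends to $r^2-r-1>0$. Choose $b_0$ so that the bracket is positive for $0<b\le b_0$.

Add these frames to the mixture of Section III-A with intensity $\epsilon\,db$ on $(0,b_0]$. Lower the intensities of $P_{1+b}$ and $P_{r-b}$ so as to cancel the first two terms of (7), and again give the remaining probability to the FR frame. For small $\epsilon$, all probabilities stay nonnegative. The mean age (6) then falls by the same positive constant at every $x$. Lemma 1 gives $\Gamma(r)<1+\gamma_r$, which completes the proof of Theorem 2. ∎

## IV. AoI Under Large Uncertainty

**Theorem 3.** *For $r>1$ and $M=\lceil\log_2r\rceil$,*

$$\frac56+\frac{\log_2r}{6\ln2}\ \le\ \rho(r)\ \le\ \frac1{6\ln2}\Big(M+3+6\sum_{i=1}^{M+2}\frac1i\Big). \tag{8}$$

*In particular, $\rho(r)=\dfrac{\ln r}{6\ln^22}+O(\ln\ln r)$ as $r\to\infty$.*

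### A. Lower Bound

As the threshold falls, the set of delivered updates grows. The sets of generation times are therefore nested, and nested sets cannot be evenly spaced at every density. The cost of nesting is measured by

$$\kappa=\frac1{2\ln^22}\approx1.0407 .$$

**Lemma 4.** *Place distinct points one at a time on a circle of length $T$. Let $Q_i=\frac1T\sum g^2$, where $g$ runs over the lengths of the arcs cut by the first $i$ points. For $1\le I\le J$,*

$$\frac1T\sum_{i=I}^{J-1}Q_i\ \ge\ \kappa\ln\frac{T^2}{I^2Q_IQ_J}.$$

Take a frame with $a(x)\le(1+\gamma)x$ on $[1,r]$. Place its generation times on the circle in order of decreasing size, $n_{(1)}\ge n_{(2)}\ge\cdots$. Let $I$ and $J$ be the numbers of updates of size at least $r$ and at least $1$, respectively.

By (3), $Q_I\le2\gamma r$ and $Q_J\le2\gamma$. For $I\le i<J$, thresholds just above $n_{(i+1)}$ receive only updates among the first $i$. So (3) also gives $Q_i\le2\gamma n_{(i+1)}$.

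The sizes sum to at most $T$. With $y=2\gamma rI/T$, Lemma 4 therefore yields

$$2\gamma\ \ge\ y+\frac1T\sum_{i=I}^{J-1}Q_i\ \ge\ \kappa\ln r+y-2\kappa\ln y .$$

The minimum of $y-2\kappa\ln y$ over $y>0$ is $2\kappa(1-\ln(2\kappa))>\frac12$. Thus $\Gamma(r)\ge\frac54+\frac\kappa2\ln r$, which gives the lower bound in (8).

### B. The Ruler Strategy

We first build a frame on a convenient time scale. Its length is $2^M$, and it generates an update at each of the times $0,1,\dots,2^M-1$. Update $0$ has *level* $M$. An update generated at an odd multiple of $2^l$ has level $l$, like a mark on a ruler. Define

$$f_l=1+\frac6{M-l+2},\qquad \frac2c=\sum_{i=0}^{M-1}f_i+3f_M=M+3+6\sum_{i=1}^{M+2}\frac1i . \tag{9}$$

A level-$l$ update is given size $\nu_l=c\,2^lf_l$. The source always serves the newest unfinished update.

We claim that an update of level at least $l$ receives service $\nu_l$ within time

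$$\tau_l=\frac{3\cdot2^l}{M-l+3}\le2^l .$$

Only newer updates can delay it. Those generated less than $\tau_l$ after it have levels $i<l$, and at most $\tau_l/2^{i+1}+\frac12$ of them have level $i$. Since $f_i$ increases with $i$, we have $\sum_{i<l}\nu_i\le\nu_l$. The time left for our update is thus at least

$$\tau_l\Big(1-\frac c2\sum_{i<l}f_i\Big)-\frac{\nu_l}2\ \ge\ \tau_l\cdot\frac c2(M-l+3)f_l-\frac{\nu_l}2=\nu_l .$$

This proves the claim, and it also shows that all service ends within the frame.

A monitor with $x\le\nu_l$ therefore receives every update generated at a multiple of $2^l$, with delay at most $\tau_l$. Hence

$$a(x)\le2^{l-1}+\tau_l=2^{l-1}\Big(1+\frac6{M-l+3}\Big),\qquad x\le\nu_l. \tag{10}$$

This frame is least favorable to thresholds just above some $\nu_l$. To even out the ratio, stretch it by a random factor $\sigma$ with density $1/(\sigma\ln2)$ on $[1,2]$.

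Suppose $\nu_l\le x<\nu_{l+1}$, and put $z=\min(x/\nu_l,2)$. If $\sigma>z$, then (10) at level $l$ bounds the age by $\sigma\nu_l/(2c)$. Otherwise, (10) at level $l+1$ bounds it by $\sigma\nu_l/c$. Consequently,

$$\mathrm E[a(x)]\le\frac{\nu_l}{2c\ln2}\big[(2-z)+2(z-1)\big]\le\frac{x}{2c\ln2}.$$

Since $\nu_M/\nu_0>2^M\ge r$, dividing all times by $\nu_0$ gives a random frame that satisfies this bound on $[1,r]$. Lemma 1, Theorem 1 and (9) give the upper bound in (8). ∎

### C. The Need to Resume Updates

The ruler strategy returns to old updates after newer ones have been sent. Logarithmic growth is impossible for frames that never do so.

Suppose that each update is served in one piece and that $a(x)\le(1+\gamma)x$ on $[1,r]$. In the notation of Section IV-A, $T/I\le Q_I\le2\gamma r$. While an update of size at least $r$ is being served, every monitor accumulates area at least $r^2/2$. Thus

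$$1+\gamma\ \ge\ a(1)\ \ge\ \frac{Ir^2}{2T}\ \ge\ \frac r{4\gamma}.$$

The ratio $\frac23(1+\gamma)$ of such a frame is therefore at least $\sqrt r/3$.

## V. Evaluation

The table compares FR tuned to $p_0$ with (5) and (8). All entries refer to the limit $k\to\infty$.

| $r$ | FR ratio | Optimal ratio $\rho(r)$ |
|---|---|---|
| $1.5$ | $1.167$ | $1.147$ |
| $\varphi$ | $1.206$ | $1.176$ |
| $32$ | $11.3$ | between $2.03$ and $5.67$ |
| $128$ | $43.3$ | between $2.51$ and $6.49$ |
| $1024$ | $342$ | between $3.23$ and $7.61$ |

The first row covers $0.1\le\delta\le0.4$. On this range, every code loses at least $14.6\%$ at some erasure rate, while FR loses at most $16.7\%$. FR is thus close to optimal when the uncertainty is small.

For large uncertainty, the two behave very differently. Doubling $r$ nearly doubles the FR ratio, but adds only $1/(6\ln2)\approx0.24$ to the leading term of $\rho(r)$. The bounds in (8) share this leading term, although they remain well apart at moderate $r$.

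## VI. Discussion

Earlier work on age over erasure channels without feedback tunes the code to a given channel. Najm, Telatar and Nasser [4] study block codes for a known erasure probability. Wegener and Jorswieck [5] study periodic sequences of blocklengths with known error probabilities.

With feedback, Feng and Yang [6] characterize when a rateless transmission should be abandoned, and Lin, Lin and Wei [7] do so for monitors with unequal erasure rates. In both models an abandoned update is never resumed. Bhat, Vaze and Motani [8] use layered coding under an age constraint on a fading channel whose distribution is known. We know of no earlier treatment of the minimax problem (1).

Several of our tools are borrowed.

- The entropy step in Lemma 2 is the priority encoding argument of Albanese et al. [2]. Its extension to small success probabilities follows the blowing-up method of Ahlswede, Gács and Körner [9].
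- Leong and Ho [10] showed that coding each message separately is asymptotically optimal in certain streaming models with fixed deadlines. Theorem 1 is a result of the same kind, in which the code chooses which updates to deliver and when.
- The cost of nesting partitions is a known phenomenon. Cell lengths spread log-uniformly over one octave are extremal in the largest-gap problem of de Bruijn and Erdős [11] and in Li's rate–error tradeoff for multi-resolution quantizers [12]. Lemma 4 is a finite inequality of this type, and we do not claim its constant $\kappa$ as new.

Two questions remain open. One is the exact value of $\rho(r)$ for $r>\varphi$. The other is whether the $\ln\ln r$ term in Theorem 3 is necessary.

## References

[1] R. D. Yates, E. Najm, E. Soljanin, and J. Zhong, "Timely updates over an erasure channel," *Proc. IEEE ISIT*, 2017. arXiv:1704.04155.

[2] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

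[3] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, 1974.

[4] E. Najm, E. Telatar, and R. Nasser, "Optimal age over erasure channels," arXiv:1901.01573.

[5] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231.

[6] S. Feng and J. Yang, "Age-optimal transmission of rateless codes in an erasure channel," arXiv:1904.13048.

[7] H.-C. Lin, K.-H. Lin, and H.-Y. Wei, "Adaptive age of information optimization in rateless coding-based multicast-enabled sensor networks," *IEEE J. Sel. Areas Sensors*, vol. 1, 2024.

[8] R. V. Bhat, R. Vaze, and M. Motani, "Throughput maximization with an average age of information constraint in fading channels," arXiv:1911.07499.

[9] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. verw. Gebiete*, vol. 34, 1976.

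[10] D. Leong and T. Ho, "Erasure coding for real-time streaming," arXiv:1207.3582.

[11] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Indag. Math.*, vol. 11, 1949.

[12] C. T. Li, "Asymptotically scale-invariant multi-resolution quantization," arXiv:2006.01949.

[13] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[14] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, vol. 2, 2001.

## Appendix

### Proof of Lemma 1

The mean of a random vector lies in the convex hull of its range. On the grid, $\mathrm E[a(x)]$ therefore equals a finite convex combination $\sum_i\alpha_ia_i(x)$ of the ages of frames with lengths $T_i$.

Form one frame by playing frame $i$ exactly $\lceil\alpha_iN/T_i\rceil$ times in a row, for each $i$ in turn. The age never exceeds $2\max_iT_i$, and it follows the periodic pattern of frame $i$ except during the first copy. As $N\to\infty$, the average age thus tends to $\sum_i\alpha_ia_i(x)$.

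Monotonicity of the age in $x$ extends the bound from the grid to $[1,r]$, at the cost of a factor $1+\epsilon$. The second statement follows by letting $\epsilon\to0$. ∎

### Proof of Lemma 2

Entropies are in base $q$. Suppose the success probability is at least $2\zeta$, where $\zeta=\frac12e^{-\sqrt k}$. Let $G$ be the set of values of the tuple of all updates for which the conditional success probability is at least $\zeta$. Then $\Pr(G)\ge\zeta$.

From now on, draw the tuple uniformly from $G$, still independently of the erasures. Each value of $V^j=(V_1,\dots,V_j)$ has probability at most $q^{-jk}/\zeta$. Since $H(V^{j-1})\le(j-1)k$,

$$H(V_j\mid V^{j-1})\ge k-\log_q(1/\zeta). \tag{11}$$

Fix a tuple in $G$. Let $\xi$ be the Hamming distance from the erasure pattern of decoder $j$ to the nearest pattern on which that decoder is correct. This is a function of $n$ independent bits, and each bit changes it by at most $1$. The bounded differences inequality [13] gives $\Pr(\xi\le\mathrm E\xi-t)\le e^{-2t^2/n}$. Since $\Pr(\xi=0)\ge\zeta$, we get

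$$\mathrm E\xi\le\sqrt{(n/2)\ln(1/\zeta)} .$$

Let $Y(p)$ denote the output of an erasure channel with input $X$ and reception probability $p$. We can recover $V_j$ from $Y(\pi_j)$ together with the $\xi$ positions where the two patterns differ and the symbols of $X$ at those positions. Hence

$$H(V_j\mid Y(\pi_j))\le\log_q(n+1)+(1+\log_qn)\sqrt{(n/2)\ln(1/\zeta)} .$$

Combined with (11), this gives

$$I(V_j;Y(\pi_j)\mid V^{j-1})\ge k-\eta,\qquad\eta=O(k^{3/4}\ln k). \tag{12}$$

This argument applies to any numbering of the decoders. We take $\pi_1\le\dots\le\pi_m$ and define

$$\Phi_j(p)=\sum_{i=1}^nH\big(X_i\mid Y_1(p),\dots,Y_{i-1}(p),V^j\big).$$

This lies in $[0,n]$. It is nonincreasing in $p$, because a worse erasure channel is a degraded version of a better one. By the chain rule, the entropy of $Y(p)$ given $V^j$ and the erasure pattern is $p\,\Phi_j(p)$. The left side of (12) thus equals $\pi_j[\Phi_{j-1}(\pi_j)-\Phi_j(\pi_j)]$, and

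$$\sum_{j=1}^m\frac{k-\eta}{\pi_j}\le\Phi_0(\pi_1)+\sum_{j=1}^{m-1}\big[\Phi_j(\pi_{j+1})-\Phi_j(\pi_j)\big]-\Phi_m(\pi_m)\le n .$$

For large $k$ we have $k\le(1+\epsilon)(k-\eta)$, which contradicts the hypothesis. ∎

### Proof of Lemma 3

We first simplify the frame in two steps, neither of which increases $a(x)$ for any $x\in[1,r]$. Updates are numbered $1,2,\dots$ in order of generation.

*Step 1: deliveries in order.* Say that update $i$ is *overtaken* at time $t$ if some $j>i$ with $s_j\le t$ has $w_j(t)\ge w_i(t)$.

Take the earliest time $t$ at which an unmarked update $i$ is overtaken, and let $j$ be the latest update overtaking it. Give $j$ all the service that $i$ receives after $t$, and mark $i$. After time $t$, the new $w_j$ dominates both the old $w_i$ and the old $w_j$, so no age increases.

Repeat this operation. It never changes the past, so the marking times are nondecreasing. The recipient $j$ is always unmarked, because a marked update stays overtaken by a still later one. After finitely many operations, no update is served after it is overtaken. Deliveries at each threshold then occur in order of generation.

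Finally, discard all service beyond size $r$, and delete the updates of size less than $1$.

*Step 2: uninterrupted starts.* Call the first unit of an update's service its *head* and the rest its *tail*. Pool the time spent on heads, and give its $j$th unit to update $j$. At most $j-1$ units precede $s_j$, and by Step 1 at least $j$ units precede $d_j(1)$. So the new head lies in $[s_j,d_j(1)]$.

Between the start and the end of this head, the only other service goes to tails of earlier updates. Move that service and any idle time to the front, keeping their order. Move the head to the back, and reset $s_j$ to its new start.

No delivery is delayed, no timestamp decreases, and the order of tail service is unchanged. Deliveries therefore remain in order, and update $j$ is now served throughout $[s_j,s_j+1]$.

*Step 3: the area.* Index the updates cyclically and put

$$g_j=s_{j+1}-s_j,\qquad m_j=w_j(s_{j+1}),\qquad h_j=g_j-m_j,\qquad b_j=n_j-m_j .$$

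Thus $b_j$ is the service that update $j$ receives after its successor is generated. We have $h_j,b_j\ge0$ and $1\le m_j\le r-b_j$. Since $\sum_jg_j=T\ge\sum_jn_j$,

$$\sum_jh_j\ge\sum_jb_j. \tag{13}$$

Each $D_j(x)$ is a sum of consecutive gaps. Expanding the squares in (2) gives

$$T\,[a(x)-x]=\sum_j\Big[\tfrac12g_j^2+D_j(x)\lambda_j(x)\Big],$$

where the sum is over all updates and

$$\lambda_j(x)=\begin{cases}d_j(x)-s_j-x,&x\le n_j,\\ g_j,&x>n_j.\end{cases}$$

The weights in the lemma have total mass $2r$, and $\lambda_j\ge0$. It therefore suffices to prove $\sum_jS_j\ge0$, where

$$S_j=\int_1^rD_j(x)\lambda_j(x)\,dx-rg_j(r-g_j).$$

*Step 4: bounding $S_j$.* For $m_j<x\le n_j$, update $j$ waits for time $h_j$ before $s_{j+1}$, and then for the head of update $j+1$. For $x>n_j$, we have $\lambda_j(x)=h_j+m_j$. Hence

$$\lambda_j(x)\ge(h_j+1)\mathbf 1\{x>m_j\}+(m_j-1)\mathbf 1\{x>n_j\}. \tag{14}$$

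All gaps are at least $1$, so $D_j(x)\ge g_{j-1}+\mathbf 1\{x>n_{j-1}\}$. For $v\in[1,r]$, both $r-v$ and $r-n_{j-1}$ lie in $[0,1]$, and their minimum is at least their product. Therefore

$$\int_v^rD_j(x)\,dx\ge(r-v)(g_{j-1}+r-n_{j-1})\ge(r-v)(r-b_{j-1}). \tag{15}$$

By (14) and (15), $\int_1^rD_j\lambda_j\,dx\ge(r-b_{j-1})K_j$, where

$$K_j=(h_j+1)(r-m_j)+(m_j-1)(r-n_j)=g_j(r-m_j)-(m_j-1)b_j .$$

Since $m_j\ge1\ge r/2$, we have $m_j(r-m_j)\le r-1$, and so $K_j\le(r-1)(1+h_j)$. Also,

$$K_j-g_j(r-g_j)=g_jh_j-(m_j-1)b_j\ge(1+h_j)h_j-(r-1-b_j)b_j .$$

Combining these bounds,

$$S_j\ge rh_j-r(r-1)b_j-(r-1)b_{j-1}+\big[rh_j^2+rb_j^2-(r-1)b_{j-1}h_j\big].$$

The bracketed terms have a nonnegative cyclic sum, because $b_{j-1}h_j\le b_{j-1}^2+h_j^2$. By (13),

$$\sum_jS_j\ge(1+r-r^2)\sum_jb_j ,$$

which is nonnegative for $r\le\varphi$. ∎

### Proof of Lemma 4

Let $E_i=\sum(g/T)\ln(1/g)$, summed over the arcs cut by the first $i$ points. Jensen's inequality gives

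$$-\ln Q_i\le E_i\le\ln(i/T). \tag{16}$$

Suppose that point $i+1$ splits an arc of length $g$ in the proportions $\theta$ and $1-\theta$. Then

$$E_{i+1}-E_i=\frac gT\,H_{\rm b}(\theta),\qquad Q_i-Q_{i+1}=\frac{2\theta(1-\theta)g^2}T,$$

where $H_{\rm b}$ is the binary entropy in nats.

The bound $H_{\rm b}(\theta)\le(\ln2)\,[4\theta(1-\theta)]^{1/\ln4}$ from [14], together with $1/\ln 4>\frac12$, implies $\kappa H_{\rm b}(\theta)^2\le2\theta(1-\theta)$. Thus

$$\kappa(E_{i+1}-E_i)^2\le\frac{Q_i-Q_{i+1}}T .$$

By the inequality of arithmetic and geometric means,

$$2\kappa(E_{i+1}-E_i)\le\frac{Q_i}T+\kappa\,\frac{Q_i-Q_{i+1}}{Q_i}\le\frac{Q_i}T+\kappa\ln\frac{Q_i}{Q_{i+1}} .$$

Sum over $I\le i<J$. By (16), $E_J-E_I\ge\ln\frac{T}{IQ_J}$, and so

$$\frac1T\sum_{i=I}^{J-1}Q_i\ge2\kappa\ln\frac T{IQ_J}-\kappa\ln\frac{Q_I}{Q_J}=\kappa\ln\frac{T^2}{I^2Q_IQ_J}.\qquad∎$$
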